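# The cost of intermittency in large electricity networks with massive entry of renewable energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *independent system operator* (ISO) invests in volatile renewable capacity and must meet demand at all times, almost surely, on a network with quadratic losses. We determine the part of the optimal cost that is due to volatility, up to a factor independent of the size and topology of the network. It is given by a convex program involving the Green function of the network, and an explicit policy attains it up to that factor. The result requires constant demand, moderate and nonnegatively correlated volatility, costs and budget of comparable scales, and data for which the deterministic planner replaces all fossil production using fixed, uncongested flows. For systems without backup and with proportional costs, we obtain the exact small-volatility constant under a slow variation condition. On large homogeneous lattices with independent noise, the cost per node has order $\sigma^{4/3}$ in dimension one, $\sigma^2\log(1/\sigma)$ in dimension two, and $\sigma^2$ in higher dimensions. With linearly growing demand and no backup, it falls to $\sigma^4$, up to logarithms, on every large connected homogeneous network of bounded degree.

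## 1 Introduction

A power system that relies on wind and sun needs spare capacity. Transmission reduces this need, since a surplus in one place can cover a deficit in another. However, moving energy dissipates part of it, and the losses must be covered by further capacity, which is volatile too. In this paper we ask how much reliability costs when these effects are balanced optimally, and how the answer depends on the network.

Hernández-Santibáñez, Jofré, and Vera [1] proposed a continuous-time model in which this question can be posed. It combines the quadratic losses of Escobar and Jofré [2] with irreversible investment, costly stabilization, and an almost sure supply constraint. Building on Soner [3], Ishii and Loreti [4], and Bouchard and Nutz [5], they characterize the value by a constrained HJB equation. Their simulations with three nodes suggest that the network matters for investment. The equation gives no direct measure of this effect, and its dimension grows with the number of nodes. The recent representations of De Angelis and Ekström [6] and Lise and Touzi [7] concern a different class of problems, in which an unbounded drift enforces the constraint.

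The closest quantitative results are about operation. Kanoria, Montanari, Tse, and Zhang [8] study storage and transmission on lossless one- and two-dimensional grids, where shortfalls and overloads are penalized. They use linear controls built from a resolvent of the Laplacian and find a strong dependence on the dimension. Zocca and Zwart [9] express the expected losses of static affine balancing rules through the pseudoinverse of the Laplacian. Neither work includes investment or a constraint that holds along every trajectory.

We study the *cost of intermittency* $\Pi$, defined as the optimal cost in the model of [1] minus the optimal cost without volatility. Let $L$ be a price-weighted Laplacian of the network and $C$ the covariance matrix of the price-weighted capacities. Theorem 4.5 states that

$$\Pi\asymp\Theta:=\inf_{m\in(0,\infty)^N}\Big\{\sum_i m^i+\operatorname{Tr}\big(C(L+\operatorname{diag}m)^{-1}\big)\Big\}.$$

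This holds on every graph under Assumption 1. That assumption describes a complete, uncongested transition to renewables under constant demand and moderate volatility. The constants depend only on the ratios bounded there, and no factor $\log N$ appears. Theorem 4.6 identifies the limit of $\Pi/\Theta$ for small volatility when there is no backup, costs are proportional, and the trace dominates $\Theta$. Theorems 5.1 and 5.2 give the laws for homogeneous networks announced in the abstract. To our knowledge, these are the first matching bounds for this planning problem that are uniform in the network.

Several ingredients have precedents. Feasibility of a direct current grid is a matrix inequality, see Jeeninga, De Persis, and van der Schaft [10]. Moustakas, Mertikopoulos, and Bambos [11] relate wireless power control to random Schrödinger operators. Our policy keeps such an operator positive by making its inverse a supermartingale. This is in the spirit of the barrier method of Batson, Spielman, and Srivastava [12], and of the martingales of von Soosten and Warzel [13] and Sabot and Zeng [14]. The lower bound truncates a Gaussian solution of a semidefinite program, as in Charikar and Wirth [15]. The critical role of dimension two is familiar from optimal matching [16].

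Section 2 states the model, and Section 3 rewrites it around the deterministic plan. Section 4 proves the bounds on general networks. Section 5 treats homogeneous networks, and Section 6 lists what remains open.

**Notations:** Products, quotients, positive and negative parts, and inequalities of vectors are taken coordinatewise. We write $|v|$ for the $\ell^1$ norm, $\|v\|$ for the Euclidean norm, $[v]$ for the diagonal matrix with diagonal $v$, and $\mathbf 1$ for the vector of ones. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\circ B$ is the entrywise product. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\sim b$ if $a/b\to1$. The constant $K$ may change from line to line.

## 2 The planning problem

We use the model of [1, Section 5] with one renewable and one fossil technology at each node. The unit of time is chosen so that the horizon is $T=1$.

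**Network:** The nodes are $1,\dots,N$. Each line $e=(i,j)$ has a resistance $r^e>0$, flow limits $\underline\phi^e<\overline\phi^e$, and an orientation given by $\operatorname{sgn}(e,i)=-1$ and $\operatorname{sgn}(e,j)=1$. The net inflow of a flow $J$ is $(\operatorname{div}J)^i:=\sum_{e\ni i}\operatorname{sgn}(e,i)J^e$.

**Capacity process:** Let $W$ be an $N$-dimensional Brownian motion in a filtration $(\mathcal F_t)$ satisfying the usual conditions. Its correlation matrix $\rho$ has nonnegative entries, which covers both independent and common noise. Node $i$ has a fixed fossil capacity $\hat Q^i\ge0$ and a renewable capacity

$$dX^i_t=\mu^i_t\,dt+\sigma^iX^i_t(1-\alpha^i_t)\,dW^i_t,\qquad X^i_0=x^i\ge0 .$$

Here $\sigma^i\ge0$, and we put $\bar\sigma:=\max_i\sigma^i$. The investment $\mu$ and the stabilization $\alpha$ are predictable. They satisfy $\mu\ge0$, $\sum_ih^i_\mu\mu^i\le\bar\mu$, and $\alpha\in[0,1]^N$, where $h^i_\mu>0$ are unit costs and $\bar\mu>0$ is the budget. The process $X$ is nonnegative and has moments of all orders.

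**Network operation:** Given a deterministic demand $D$, the predictable production $q$ and flow $\phi$ must satisfy, almost surely and for all $t\in[0,1]$,

$$q^i_t+(\operatorname{div}\phi_t)^i\ge D^i_t+\sum_{e\ni i}\frac{r^e}{2}(\phi^e_t)^2,\qquad 0\le q_t\le X_t+\hat Q,\qquad \underline\phi\le\phi_t\le\overline\phi . \tag{1}$$

A *plan* is a quadruple $(\mu,\alpha,q,\phi)$ with all these properties.

**Costs:** Production costs $c^i(q,X):=c^i_R\min(q,X)+c^i_F(q-X)^+$, where $0\le c^i_R<c^i_F$. Stabilization has unit cost $h^i_\alpha>0$.

**Planning problem:** The value of the ISO is

$$V:=\inf_{\text{plans}}\mathbb E\int_0^1\sum_{i=1}^N\Big(c^i(q^i_t,X^i_t)+h^i_\mu\mu^i_t+h^i_\alpha\sigma^iX^i_t\alpha^i_t\Big)dt .$$

Let $V_0$ be the value when all the $\sigma^i$ vanish. The *excess cost* of a plan is its cost minus $V_0$, and $\Pi:=V-V_0$.

## 3 Reformulation around the deterministic plan

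### 3.1 Supporting prices

To nodal prices $\lambda\in(0,\infty)^N$ we associate the flow that is optimal at those prices, the production it requires, and the time needed to build that much renewable capacity:

$$\phi_*^e:=\frac{\lambda^j-\lambda^i}{r^e(\lambda^i+\lambda^j)},\qquad \bar x^i:=D^i-(\operatorname{div}\phi_*)^i+\sum_{e\ni i}\frac{r^e}{2}(\phi^e_*)^2,\qquad \tau:=\frac{h_\mu^\top(\bar x-x)}{\bar\mu},$$

where $e=(i,j)$. The following assumption is in force throughout Sections 3 and 4.

**Assumption 1 (Complete, uncongested entry).** Demand is constant, $\bar\sigma\le1/4$, and there exist $\lambda$ and $\Lambda\ge2$ such that:

(i) $x\le\bar x\le\min(\Lambda x,\,x+\hat Q)$ and $\tau\le1-1/\Lambda$.

(ii) $\phi^e_*\pm1/(\Lambda r^e)\in[\underline\phi^e,\overline\phi^e]$ for every line $e$.

(iii) $\lambda-c_R\ge\lambda/\Lambda$, $\;c_F-\lambda\ge\lambda/\Lambda$, and $h_\mu\ge(1-\tau)(\lambda-c_R)$. If $\tau>0$, the last inequality is an equality, and $c_R$ and $c_F$ are scalar multiples of $\lambda$.

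(iv) $c_F,h_\mu,h_\alpha\le\Lambda\lambda$, $\;h_\alpha\ge\lambda/\Lambda$, and $|\lambda\bar x|\le\Lambda\bar\mu$.

**Remark 3.1.** Suppose that all nodes have the same unit costs. Take $\lambda=c_R+h_\mu/(1-\tau)$, so that $\phi_*=0$ and $\bar x=D$. Then (iii) holds for large $\Lambda$ exactly when $h_\mu<(1-\tau)(c_F-c_R)$. This says that the last renewable unit pays for itself before the horizon. If the entry has already taken place, so that $\tau=0$, the costs need not be proportional. In both cases the graph is arbitrary.

The *reference plan* of the deterministic problem builds $X^*_t:=x+\min(t/\tau,1)(\bar x-x)$, with $X^*\equiv x$ if $\tau=0$. It uses $q=\bar x$ and $\phi=\phi_*$. Proposition 4.3 shows that it is optimal.

For $e=(i,j)$ and $k\in\{i,j\}$, define

$$\lambda^e:=\frac{2\lambda^i\lambda^j}{\lambda^i+\lambda^j},\qquad w^e:=\frac{2(\lambda^e)^2}{r^e(\lambda^i+\lambda^j)},\qquad \vartheta^{e,k}:=\frac{\lambda^k}{\lambda^i+\lambda^j},\qquad J^e:=\lambda^e(\phi^e-\phi^e_*).$$

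We have $\lambda^j(1-r^e\phi_*^e)=\lambda^i(1+r^e\phi_*^e)=\lambda^e$. Hence the first constraint in (1), multiplied by the price of the node, becomes

$$s^i:=\lambda^i(q^i-\bar x^i)+(\operatorname{div}J)^i\ \ge\ \sum_{e\ni i}\vartheta^{e,i}\frac{(J^e)^2}{w^e}. \tag{2}$$

In particular $s\ge0$, and

$$|s|=\lambda^\top(q-\bar x)\ \ge\ \ell(J):=\sum_e\frac{(J^e)^2}{w^e}. \tag{3}$$

Since $w^e\le\lambda^e/r^e$, Assumption 1(ii) shows that the flow limits hold whenever $|J^e|\le w^e/\Lambda$ for all $e$.

### 3.2 The Green functional

Let $L$ be the Laplacian defined by $f^\top Lf=\sum_{e=(i,j)}w^e(f^j-f^i)^2$. Completing the square on each line gives

$$-2f^\top\operatorname{div}J\le\ell(J)+f^\top Lf. \tag{4}$$

**Definition 3.2.** Put $a:=\lambda\sigma x$ and $C:=[a]\rho[a]$. For $\varepsilon\in(0,1]$, set

$$\Theta_\varepsilon:=\inf_{m\in(0,\infty)^N}\Big\{\varepsilon|m|+\operatorname{Tr}\big(C(L+[m])^{-1}\big)\Big\},\qquad\Theta:=\Theta_1 .$$

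We write $\Theta(m)$ for the expression in braces when $\varepsilon=1$.

This is a convex problem in $N$ variables, and $\varepsilon\Theta\le\Theta_\varepsilon\le\Theta$. The vector $m$ is a reserve built in advance. The trace measures what remains to be paid for the fluctuations.

### 3.3 A certificate of feasibility

Fix $\eta\in(0,1/(2\Lambda)]$, and put $\omega:=(1-\eta)/(1+\eta)$ and $H(y):=\omega L+[y]$.

**Definition 3.3.** A pair $(y,z)\in\mathbb R^N\times(0,\infty)^N$ is *safe* if $H(y)\psi=z$ for some $\psi\in[1-\eta,1+\eta]^N$.

**Proposition 3.4.** *Let $(y,z)$ be safe.*

*(i) $H(y)$ is positive definite, and $G:=H(y)^{-1}$ has nonnegative entries.*

*(ii) If $\lambda(q-\bar x)=y$, there is a flow $J$, continuous in $\psi$, that satisfies (2) and the flow limits.*

*(iii) Let $\Phi(y,z):=z^\top Gz-2|z|+\mathbf 1^\top y$. There is a flow $\tilde J$, continuous in $\psi$, such that $y+\operatorname{div}\tilde J\ge0$ and $\omega\Phi(y,z)\ge\ell(\tilde J)$. In particular, $\Phi\ge0$ and $\mathbf 1^\top y\ge0$.*

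*Proof.* The symmetric matrix $[\psi]H(y)[\psi]$ has nonpositive off-diagonal entries and positive row sums $\psi^iz^i$. It is therefore positive definite with a nonnegative inverse, which gives (i).

For $e=(i,j)$, let $A^e:=\omega w^e(1-\psi^i/\psi^j)$ and $B^e:=\omega w^e(\psi^j/\psi^i-1)$. Dividing row $k$ of $H(y)\psi=z$ by $\psi^k$ gives

$$y^k+\sum_{e=(\cdot,k)}A^e-\sum_{e=(k,\cdot)}B^e=\frac{z^k}{\psi^k}>0. \tag{5}$$

Moreover, $A^eB^e=\omega w^e(B^e-A^e)\ge0$ and $B^e=(\psi^j/\psi^i)A^e$, with $\psi^j/\psi^i\in[\omega,1/\omega]$. Thus every $J^e\in[A^e,B^e]$ satisfies

$$(J^e)^2\le A^eB^e/\omega=w^e(B^e-A^e),\qquad |J^e|\le(1-\omega)w^e\le w^e/\Lambda .$$

Take $J^e:=A^e+\vartheta^{e,j}(B^e-A^e)$. Then

$$J^e-\vartheta^{e,j}(J^e)^2/w^e\ge A^e,\qquad -J^e-\vartheta^{e,i}(J^e)^2/w^e\ge-B^e,$$

so (5) implies (2). This proves (ii).

Finally, take $\tilde J^e:=\operatorname{sign}(A^e)\sqrt{A^eB^e}$. It lies in $[A^e,B^e]$, so (5) gives $y+\operatorname{div}\tilde J\ge0$. Summing (5) over $k$, we obtain

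$$\Phi(y,z)=\sum_kz^k\Big(\psi^k-2+\frac1{\psi^k}\Big)+\sum_e(B^e-A^e)\ge\frac{\ell(\tilde J)}{\omega}.\qquad\square$$

## 4 The control problem on a general network

For any plan, write $\lambda(X_t-x)=U_t+M_t$, where $U_t:=\int_0^t\lambda\mu_u\,du$ and $M$ is a square integrable martingale. We measure stabilization by

$$S^i:=\mathbb E\int_0^1\lambda^i\sigma^iX^i_t\alpha^i_t\,dt,\qquad S:=\sum_iS^i .$$

The expected stabilization cost lies between $S/\Lambda$ and $\Lambda S$.

### 4.1 Losses that no plan avoids

Let $\chi_\delta$ be the projection of $\mathbb R$ onto $[-\delta,\delta]$. The first lemma holds for any positive weights $\lambda$ and does not use Assumption 1.

**Lemma 4.1.** *Let $0\le t_0\le t\le1$, $k\in\mathbb R^N_+$, and $\zeta:=k^\top(W_t-W_{t_0})$. For every plan and every node $i$,*

$$\mathbb E\big[\chi_\delta(\zeta)M^i_t\big]\ge(\rho k)^i\Big(a^i(t-t_0)\big(\mathbb P[|\zeta|<\delta]-\bar\sigma\big)-S^i\Big).$$

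*Proof.* The variable $\chi_\delta(\zeta)$ is centered. By the Clark–Ocone formula it equals $\int_{t_0}^tp_u\,k^\top dW_u$, where $p_u:=\mathbb P[|\zeta|<\delta\mid\mathcal F_u]$. Therefore

$$\mathbb E\big[\chi_\delta(\zeta)M^i_t\big]=(\rho k)^i\lambda^i\sigma^i\,\mathbb E\int_{t_0}^tp_uX^i_u(1-\alpha^i_u)\,du .$$

The integrand is at least $p_ux^i-(x^i-X^i_u)^+-X^i_u\alpha^i_u$. The process $X^i$ has nonnegative drift, and its volatility is at most $\sigma^ix^i$ on $\{X^i<x^i\}$. Itô's formula then gives $\mathbb E[((x^i-X^i_u)^+)^2]\le(\sigma^ix^i)^2$, and so $\mathbb E(x^i-X^i_u)^+\le\bar\sigma x^i$. We conclude because $(\rho k)^i\ge0$. $\square$

**Proposition 4.2.** *Consider a plan, times $0\le t_0\le t\le1$, and $\delta\in(0,1/4]$. Let a flow $J$ and a vector $R$ be random and integrable, and suppose that $M_t+\operatorname{div}J-R$ is $\mathcal F_{t_0}$-measurable. Then*

$$\mathbb E\,\ell(J)+2\delta\,\mathbb E|R|+2\delta^2S\ \ge\ (t-t_0)(1-2\delta^2-2\bar\sigma)\,\Theta_{\delta^4}. \tag{6}$$

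*Proof.* Fix $\iota>0$. Let $m$ minimize $\delta^4|m|+\operatorname{Tr}(C(L+[m])^{-1})$ over $[\iota,\infty)^N$, and put $G:=(L+[m])^{-1}$, which has nonnegative entries. The first order conditions say that $v^i:=(GCG)_{ii}\le\delta^4$, with equality if $m^i>\iota$. Hence $m^\top v\ge\delta^4(|m|-N\iota)$.

Define $\zeta:=G[a](W_t-W_{t_0})$ and $f^i:=\chi_\delta(\zeta^i)$. Since $\chi_\delta$ is a contraction,

$$\mathbb E[f^\top Lf]\le\mathbb E[\zeta^\top L\zeta]=(t-t_0)\big(\operatorname{Tr}(CG)-m^\top v\big). \tag{7}$$

Let $g^i:=(G[a]\rho)_{ii}$. The Cauchy–Schwarz inequality gives $0\le g^i\le\sqrt{v^i}\le\delta^2$, and we have $a^\top g=\operatorname{Tr}(CG)$. By Chebyshev's inequality, $\mathbb P[|\zeta^i|\ge\delta]\le\delta^2$. We apply Lemma 4.1 to each row of $G[a]$ and sum, to get

$$\mathbb E[f^\top M_t]\ge(t-t_0)(1-\delta^2-\bar\sigma)\operatorname{Tr}(CG)-\delta^2S. \tag{8}$$

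The vector $f$ is centered and independent of $\mathcal F_{t_0}$. By (4),

$$2\mathbb E[f^\top M_t]=2\mathbb E\big[f^\top(R-\operatorname{div}J)\big]\le2\delta\,\mathbb E|R|+\mathbb E\,\ell(J)+\mathbb E[f^\top Lf].$$

Together with (7) and (8), this shows that the left side of (6) is at least

$$(t-t_0)\Big((1-2\delta^2-2\bar\sigma)\operatorname{Tr}(CG)+\delta^4|m|-\delta^4N\iota\Big).$$

Since $0\le1-2\delta^2-2\bar\sigma\le1$, the result follows as $\iota\to0$. $\square$

**Proposition 4.3.** *The reference plan is optimal for the deterministic problem, and $\Pi\ge2^{-13}\Lambda^{-3}\Theta$.*

*Proof.* Take any plan, and let $\mathcal E$ be its cost minus the cost of the reference plan.

Suppose that $t<\tau$. We have $c^i(q,X)\ge c^i_Fq-(c^i_F-c^i_R)X$, with equality along the reference plan. By Assumption 1(iii), $c_F$ is a positive multiple of $\lambda$, and $c_F-c_R$ is a positive multiple of $h_\mu$. Now $\lambda^\top q_t\ge\lambda^\top\bar x$ by (3), and the budget gives $h_\mu^\top\mathbb EX_t\le h_\mu^\top X^*_t$. So the expected production cost at time $t$ is at least that of the reference plan.

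For $t\ge\tau$, considering separately $q\le X$ and $q\ge X$, we find

$$c^i(q,X)-c^i_R\bar x^i\ge\lambda^i(q-\bar x^i)-(\lambda^i-c^i_R)(X-\bar x^i)+\Lambda^{-1}\lambda^i|q-X| .$$

The difference of the investment costs satisfies

$$h_\mu^\top(\mathbb EX_1-\bar x)\ge(1-\tau)(\lambda-c_R)^\top(\mathbb EX_1-\bar x).$$

Indeed, this is an equality if $\tau>0$, while $\mathbb EX_1\ge x=\bar x$ if $\tau=0$. Adding these bounds and using (3), we obtain

$$\Lambda\mathcal E\ge\int_\tau^1\mathbb E\Big[|s_t|+|\lambda(q_t-X_t)|+|U_1-U_t|\Big]dt+S. \tag{9}$$

In particular $\mathcal E\ge0$, which for $\sigma=0$ is the first claim.

Let $t_0:=(1+\tau)/2$. For $t\ge t_0$, put $R_t:=s_t+\lambda(X_t-q_t)-(U_t-U_{t_0})$. Then

$$M_t+\operatorname{div}J_t-R_t=\lambda(\bar x-x)-U_{t_0},$$

which is $\mathcal F_{t_0}$-measurable. By (3) and Proposition 4.2 with $\delta=1/4$,

$$\frac32\,\mathbb E\Big[|s_t|+|\lambda(q_t-X_t)|+|U_t-U_{t_0}|\Big]+\frac S8\ge\frac38(t-t_0)\frac{\Theta}{256}.$$

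Since $U$ is nondecreasing, $\int_{t_0}^1|U_t-U_{t_0}|\,dt\le\int_\tau^{t_0}|U_1-U_t|\,dt$. We integrate over $[t_0,1]$ and conclude from (9) and $1-t_0\ge1/(2\Lambda)$. $\square$

### 4.2 The Green policy

Fix $m\in(0,\infty)^N$ and $\eta$ as in Section 3.3. Put $b:=\bar\mu/\Lambda$ and $\Sigma:=[\sigma]\rho[\sigma]$.

The ISO divides its investment into a *balancing* part $\mu^{\rm b}$ and an *entry* part. The entry part builds $\hat X_t:=x+\kappa_t(\bar x-x)$, starting from $\kappa_0=0$. It receives all the budget left over by balancing, until $\kappa=1$. If $\tau=0$, then $\hat X\equiv x$. Production is $q:=X+\bar x-\hat X$, which lies in $[X,X+\hat Q]$. The *surplus* is

$$\tilde y:=\lambda(q-\bar x)=\lambda(X-\hat X).$$

Balancing is governed by a safe pair $(y,z)$, where $y$ is the surplus plus any capacity ordered but not yet built. We write $H=H(y)$, $G=H^{-1}$, and $\psi=Gz$. At time zero the ISO orders $m$ and sets $y=z=m$, so that $\psi=\mathbf 1$. It then repeats the following three steps.

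**Pause.** To build an order $n\ge0$, it takes $\alpha=\mathbf 1$ and $\lambda\mu^{\rm b}=bn/|n|$ for a time $|n|/b$. The step is skipped if $n=0$. The pair $(y,z)$ does not move. The flows stay as they were just before the order, and equal $\phi_*$ during the first pause.

**Tracking.** Now $\tilde y=y$. Set

$$Y:=\lambda\hat X+y,\qquad A:=[Y]\Sigma[Y],\qquad u:=(A\circ G)\mathbf 1,\qquad\Gamma:=\mathbf 1^\top u,\qquad\beta:=\sqrt{b/\max(b,\Gamma)} .$$

The ISO takes $\lambda\mu^{\rm b}=\beta^2u$, $\alpha=(1-\beta)\mathbf 1$, and the flows of Proposition 3.4(ii). The vector $z$ is constant, and

$$dy^i_t=\beta_t^2u^i_t\,dt+\beta_t\sigma^iY^i_t\,dW^i_t. \tag{10}$$

The step ends when $\psi$ reaches the boundary of $[1-\eta,1+\eta]^N$.

**Reset.** Let $\psi'$ minimize $\varphi^\top H\varphi-2z^\top\varphi$ over $[1-\eta/2,1+\eta/2]^N$. Replace $(y,z)$ by

$$y':=y+(H\psi'-z)^-/\psi',\qquad z':=z+(H\psi'-z)^+,$$

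and order $y'-y$. The new pair is safe, since $H(y')\psi'=z'$.

For independent noise, $u^i=(\sigma^iY^i)^2G_{ii}$. Each node then invests at a rate equal to its variance times a diagonal entry of the current Green function.

Let $I(t)$ be the expected integral of $\beta^2\Gamma$ over the tracking steps in $[0,t]$. Let $I'(t)$ be the expected sum of $|y'-y|+|z'-z|$ over the resets in $[0,t]$. Put $\bar I:=|m|+I(1)+I'(1)$.

**Proposition 4.4.** *The Green policy defines a plan. There is a constant $K$, depending only on $\Lambda$ and $\eta$, such that:*

*(i) $\bar I\le K\Theta(m)$ and $S\le K\bar\sigma\Theta(m)$.*

*(ii) $\mathbb E\,\Phi(y_1,z_1)+\eta I'(1)\le I(1)$.*

*(iii) If $\tau=0$, then $I(t)\le(t/\omega+K\bar\sigma^2)\Theta(m)$ for all $t\in[0,1]$.*

*Proof.* **Step 1: construction up to the $n$-th reset.** For fixed $z$, the vectors $y$ for which $(y,z)$ is safe form a compact set, by (5). Near this set the coefficients of the equation for $(y,\kappa)$ are Lipschitz, both before and after $\kappa$ reaches $1$. Each tracking step therefore has a strong solution. Since $u^i$ is a multiple of $Y^i$, the process $Y^i$ solves a linear equation with nonnegative forcing and stays positive. Thus $u\ge0$.

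We have $|\lambda\mu^{\rm b}|\le b$ and $h_\mu\le\Lambda\lambda$, so the budget is respected. The constraints (1) hold during tracking by Proposition 3.4. They hold during pauses because the surplus only increases. Taking the steps on left-open intervals makes the controls predictable.

By induction, $y$, $z$, and $G$ are bounded up to and including the $n$-th reset. In Steps 2 to 4 we stop all processes there, including those defining $I$ and $I'$. All stochastic integrals are then martingales.

**Step 2: the Green function is a supermartingale.** During tracking, $dH=[dy]$. Itô's formula and (10) give

$$dG=-G[dy]G+G[dy]G[dy]G=-G[dM]G-\beta^2\,G\big([u]-A\circ G\big)G\,dt .$$

The matrix $[u]-A\circ G$ is the Laplacian of the nonnegative weights $A_{ij}G_{ij}$, so it is positive semidefinite. At a reset $H$ increases, and hence $G$ decreases, in the order $\preceq$. Consequently

$$\mathbb E\,G_t\preceq G_0=(\omega L+[m])^{-1}\preceq\omega^{-1}(L+[m])^{-1}. \tag{11}$$

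**Step 3: the size of the resets.** We have $\Phi(m,m)=0$. By Step 2, the drift of $\Phi(y,z)$ during tracking is at most that of $\mathbf 1^\top y$, namely $\beta^2\Gamma$. For the resets, we use the representation

$$\Phi(y,z)=\max_{\varphi\in\mathbb R^N}\Big\{2z^\top(\varphi-\mathbf 1)-\omega\varphi^\top L\varphi+y^\top(\mathbf 1-\varphi^2)\Big\},$$

whose maximizer is $\psi$. The optimality conditions for $\psi'$ show that $z'-z$ is supported where $\psi'=1-\eta/2$, and $y'-y$ where $\psi'=1+\eta/2$. Testing with $\varphi=\psi'$ gives

$$\Phi(y,z)-\Phi(y',z')\ge2(z'-z)^\top(\mathbf 1-\psi')+(y'-y)^\top(\psi'^2-\mathbf 1)\ge\eta\big(|z'-z|+|y'-y|\big).$$

It follows that

$$\mathbb E\,\Phi(y_t,z_t)+\eta I'(t)\le I(t). \tag{12}$$

Since $\Phi\ge0$, this implies $I'\le I/\eta$.

**Step 4: the rate of investment.** Put

$$\|v\|_G^2:=\operatorname{Tr}(\Sigma[v]G[v])=v^\top(\Sigma\circ G)v .$$

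By the Schur product theorem, $\|\cdot\|_G$ is a seminorm, and $\Gamma=\|Y\|_G^2$. Let $\Gamma^0:=\|\lambda x+y\|_G^2$. The matrix $P:=[\lambda x]-\omega L$ is constant, and $[\lambda x+y]=H+P$. Therefore

$$\Gamma^0=\operatorname{Tr}(\Sigma H)+2\operatorname{Tr}(\Sigma P)+\operatorname{Tr}(P\Sigma P\,G).$$

The first term is $\sum_i(\sigma^i)^2y^i$ plus a constant, and $P\Sigma P\succeq0$. By (11),

$$\mathbb E\,\Gamma^0_t\le\Gamma^0_0+\bar\sigma^2\big(I(t)+I'(t)\big). \tag{13}$$

Since $G_0m=\mathbf 1$ and $G_0$ has nonnegative entries, $\|m\|_{G_0}^2\le\bar\sigma^2|m|$. Hence

$$\Gamma^0_0\le\Big(\sqrt{\operatorname{Tr}(CG_0)}+\bar\sigma\sqrt{|m|}\Big)^2\le(1+\bar\sigma^2)\,\Theta(m)/\omega. \tag{14}$$

From $0\le\hat X-x\le\Lambda x$ we get $\Gamma\le2\Gamma^0+2\Lambda^2\operatorname{Tr}(CG)$. Combining this with (11)–(14),

$$I(t)\le\int_0^t\mathbb E\,\Gamma_{t'}\,dt'\le K\Theta(m)+K\int_0^tI(t')\,dt' .$$

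Gronwall's lemma gives $\bar I\le K\Theta(m)$, with $K$ independent of $n$.

**Step 5: removing the stopping.** At a reset, $\psi'-\psi=G(H\psi'-z)$ has a coordinate of modulus at least $\eta/2$. Also,

$$G_{ij}\le\psi^i/z^j\le2/\min_km^k,\qquad |H\psi'-z|\le2\big(|y'-y|+|z'-z|\big).$$

Each reset thus has size at least $\eta\min_km^k/8$. The bound on $I'(1)$ shows that there are almost surely finitely many resets in $[0,1]$. The policy therefore defines a plan.

By Fatou's lemma and monotone convergence, (12), (13), and the bound on $\bar I$ hold without stopping. This gives (ii) and the first half of (i). If $\tau=0$, then $\Gamma=\Gamma^0$, and (iii) follows from (13) and (14).

Finally, $\alpha\ne0$ only when $|\lambda\mu^{\rm b}|=b$, which happens for an expected time of at most $\bar I/b$. Moreover, $|\lambda X_t|\le\Lambda\bar\mu+\mathbf 1^\top y_t$, where $\mathbf 1^\top y_t$ is nonnegative with mean at most $\bar I$. Thus $S\le\bar\sigma(\Lambda^2+1)\bar I$. $\square$

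### 4.3 Link between the two bounds

**Theorem 4.5.** *Under Assumption 1, there is a constant $K$ depending only on $\Lambda$ such that*

$$2^{-13}\Lambda^{-3}\,\Theta\ \le\ \Pi\ \le\ K\,\Theta .$$

*The Green policy with reserve $m$ and $\eta=1/(2\Lambda)$ has excess cost at most $K\Theta(m)$.*

*Proof.* The lower bound is Proposition 4.3. Under the Green policy, let $B$ be the total expenditure on balancing, so that $\mathbb EB\le\Lambda\bar I$. The expenditure on entry is at most that of the reference plan. At time $t$, the production cost exceeds that of the reference plan by

$$(c_R/\lambda)^\top\tilde y_t+(c_F-c_R)^\top(X^*_t-\hat X_t).$$

The first term has mean at most $\bar I$, since $c_R\le\lambda$ and $\mathbb E\tilde y_t\ge0$. For the second term, $X^*_t\ge\hat X_t$ and $h_\mu^\top(X^*_t-\hat X_t)\le B$, while $c_F\le\Lambda\lambda\le\Lambda^3h_\mu$. The excess cost is therefore at most $(1+\Lambda+\Lambda^4)\bar I+\Lambda S$. We apply Proposition 4.4(i) and take the infimum over $m$. $\square$

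When the reserve is a negligible part of $\Theta$, the two bounds meet. The reason is that Proposition 4.2, applied to the Green policy itself, forces the resets to be negligible.

**Theorem 4.6.** *Consider a sequence of problems that satisfy Assumption 1 with the same $\Lambda$. Suppose that $\hat Q=0$, $\Theta>0$, $c_R=c_0\lambda$, and $h_\mu=h_0\lambda$, where $c_0$ and $h_0$ are fixed scalars. If, along the sequence,*

$$\bar\sigma\to0\qquad\text{and}\qquad\Theta_\varepsilon/\Theta\to1\ \text{ for every }\varepsilon\in(0,1), \tag{15}$$

*then $\Pi\sim(h_0+c_0/2)\,\Theta$.*

*Proof.* Since $\hat Q=0$, we have $\bar x=x$, $\tau=0$, and $q\le X$.

**Lower bound.** By Theorem 4.5, it suffices to consider plans with excess cost $\mathcal E=O(\Theta)$. By (3),

$$\mathcal E\ge h_0\,\mathbb E|U_1|+c_0\int_0^1\mathbb E\,\ell(J_t)\,dt+\frac S\Lambda,\qquad\mathbb E|U_1|\ge\mathbb E\,\ell(J_1).$$

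So $\mathbb E|U_1|$ and $S$ are $O(\Theta)$. The vector $U_t+M_t+\operatorname{div}J_t\ge s_t$ is nonnegative, and its sum has mean $\mathbb E|U_t|$. Hence $R:=M_t+\operatorname{div}J_t$ satisfies $\mathbb E|R|\le2\mathbb E|U_1|$.

Apply (6) with $t_0=0$, use (15), and then let $\delta\to0$. This gives $\mathbb E\,\ell(J_t)\ge(t-o(1))\Theta$, uniformly in $t$. Therefore $\mathcal E\ge(h_0+c_0/2-o(1))\Theta$.

**Upper bound.** Choose $m$ with $\Theta(m)\sim\Theta$. Since $\Theta_{1/2}\le\Theta(m)-|m|/2$, condition (15) gives $|m|=o(\Theta)$. Fix $\eta$ and use the Green policy. By Proposition 4.4,

$$\bar I=O(\Theta),\qquad S=o(\Theta),\qquad I(t)\le(t/\omega+o(1))\Theta .$$

Let $\tilde J$ be the flow of Proposition 3.4(iii) for $(y_1,z_1)$. The vectors $y_1+\operatorname{div}\tilde J$ and $y_1-M_1$ are nonnegative, and their sums have mean at most $\bar I$. Their difference $R:=M_1+\operatorname{div}\tilde J$ thus satisfies $\mathbb E|R|\le2\bar I$. As above, (6) yields

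$$\omega\,\mathbb E\,\Phi(y_1,z_1)\ge\mathbb E\,\ell(\tilde J)\ge(1-o(1))\Theta .$$

Proposition 4.4(ii) now gives $I'(1)=o(\Theta)$. The excess cost is at most

$$h_0\bar I+c_0\int_0^1\big(|m|+I(t)+I'(t)\big)dt+\Lambda S\le\Big(\frac{h_0+c_0/2}{\omega}+o(1)\Big)\Theta .$$

We conclude by letting $\eta\to0$. $\square$

## 5 Solving the planning problem on homogeneous networks

We call a network *homogeneous* if:

- all nodes have the same demand, capacities, costs, and volatility $\sigma$;
- all lines have resistance $r$ and limits $\pm\overline\phi$;
- $\rho$ is the identity, and $\bar\mu=N\bar\mu_0$.

We denote the common values by scalars. Only $\sigma$ and the graph vary, and constants may depend on all other parameters.

### 5.1 Constant demand

Let $g_d$ be the diagonal of the resolvent of the Laplacian of $\mathbb Z^d$, that is,

$$g_d(m):=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{dk}{m+2\sum_j(1-\cos k_j)} .$$

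It is standard that $g_1(m)=(m^2+4m)^{-1/2}$, that $g_2(m)=\frac1{4\pi}\log\frac1m+O(1)$ as $m\to0$, and that $g_d(0)<\infty$ for $d\ge3$.

**Theorem 5.1.** *Consider homogeneous networks with constant demand such that $0<x\le D\le x+\hat Q$ and $h_\mu<(1-\tau)(c_F-c_R)$, where $\tau=h_\mu(D-x)/\bar\mu_0$. For small $\sigma$, the following hold.*

*(i) On every connected graph,*
$$K^{-1}\sigma N^{-1/2}\le\Pi/N\le K\big(\sigma^{4/3}+\sigma N^{-1/2}\big).$$

*(ii) On every planar graph with degrees at most $d_*$, we have $\Pi/N\ge K^{-1}\sigma^2\log(1/\sigma)$, where $K$ depends on $d_*$.*

*(iii) On the torus $(\mathbb Z/n\mathbb Z)^d$ with $d$ fixed and $n\ge\sigma^{-4}$,*

$$\frac\Pi N\asymp\begin{cases}\sigma^{4/3},&d=1,\\ \sigma^2\log(1/\sigma),&d=2,\\ \sigma^2,&d\ge3.\end{cases}$$

*(iv) If in (iii) we also have $\hat Q=0$, then as $\sigma\to0$,*

$$\frac\Pi N\sim\Big(h_\mu+\frac{c_R}2\Big)\,rD^2\sigma^2\times\begin{cases}\frac1{2\pi}\log(1/\sigma),&d=2,\\ g_d(0),&d\ge3.\end{cases}$$

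*Proof.* By Remark 3.1, Assumption 1 holds with a constant price $\lambda$ and with $\Lambda$ independent of $\sigma$ and of the graph. Let $\Delta$ be the unweighted Laplacian and $\gamma:=r\sigma x$. Then $L=(\lambda/r)\Delta$. Rescaling $m$ gives $\Theta_\varepsilon=(\lambda N/r)\,\theta_\varepsilon$, where

$$\theta_\varepsilon:=\frac1N\inf_m\Big\{\varepsilon|m|+\gamma^2\operatorname{Tr}(\Delta+[m])^{-1}\Big\}.$$

By Theorem 4.5, $\Pi/N\asymp\theta_1$.

(i) The smallest eigenvalue of $\Delta+[m]$ is at most $|m|/N$. Hence $\theta_1\ge2\gamma N^{-1/2}$.

For the upper bound, take a constant reserve $m$ and an integer $k\le N$. Each node $i$ lies in a connected set of $k$ nodes. Comparing $f^i$ with the mean of $f$ over this set gives

$$|f^i|\le\sqrt{k\,f^\top\Delta f}+\|f\|/\sqrt k .$$

By the Cauchy–Schwarz inequality, the diagonal entries of $(\Delta+m)^{-1}$ are at most $k+1/(mk)$. With $m=\gamma/\sqrt k$ we get $\theta_1\le2\gamma/\sqrt k+\gamma^2k$. It remains to take $k=\min(N,\lceil\gamma^{-2/3}\rceil)$.

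(ii) If $N\le1/\gamma$, the lower bound in (i), which does not use connectedness, gives $\theta_1\ge2\gamma^{3/2}$. So let $N>1/\gamma$. It suffices to consider $m$ with $|m|\le N\gamma$, and then at most $N\sqrt\gamma$ of its entries exceed $\sqrt\gamma$.

Kelner, Lee, Price, and Teng [17] proved that the $k$-th smallest Laplacian eigenvalue of a planar graph with $N$ nodes and degrees at most $d_*$ is at most $Kk/N$, with $K=K(d_*)$. Now $[m]$ is the sum of a matrix of norm at most $\sqrt\gamma$ and a matrix of rank at most $N\sqrt\gamma$. By interlacing, the $k$-th smallest eigenvalue of $\Delta+[m]$ is at most $Kk/N$ for $N\sqrt\gamma\le k\le N/2$. Summing the reciprocals gives $\operatorname{Tr}(\Delta+[m])^{-1}\ge K^{-1}N\log(1/\gamma)$.

(iii) By convexity and translation invariance, we may take $m$ constant. Let $Z$ be the random walk on $\mathbb Z^d$ that starts at $0$ and crosses each incident edge at rate one. Then

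$$\frac1N\operatorname{Tr}(\Delta+m)^{-1}=\int_0^\infty e^{-mt}\,\mathbb P[Z_t\in n\mathbb Z^d]\,dt .$$

Since $\mathbb E\|Z_t\|^2=2dt$, this quantity lies between $g_d(m)$ and $g_d(m)+2d/(nm)^2$. Restricting the infimum to $m\ge\gamma^3$ changes it by at most $\gamma^3$. Thus

$$\theta_\varepsilon=\inf_{m>0}\{\varepsilon m+\gamma^2g_d(m)\}+O(\gamma^3).$$

For each fixed $\varepsilon$, this has order $\gamma^{4/3}$ if $d=1$. It is equivalent to $\frac{\gamma^2}{2\pi}\log\frac1\gamma$ if $d=2$, and to $\gamma^2g_d(0)$ if $d\ge3$.

(iv) The last two equivalents do not depend on $\varepsilon$, so (15) holds. We apply Theorem 4.6, noting that $x=D$. $\square$

### 5.2 Growing demand

If demand grows, the ISO must invest in any case, and it can offset a fluctuation by moving that investment from one node to another. The exponent then no longer depends on the geometry. Our policy controls Haar coefficients, an idea used for online discrepancy by Dwivedi, Feldheim, Gurel-Gurevich, and Ramdas [18].

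**Theorem 5.2.** *Consider homogeneous networks with $\hat Q=0$ and $D_t=x+pt$, where $x,p>0$ and $\bar\mu_0>h_\mu p$. For each $d_*$ there is $K$ such that, for small $\sigma$ and every connected graph with degrees at most $d_*$ and $N\ge\sigma^{-2}$,*

$$K^{-1}\sigma^4\le\Pi/N\le K\sigma^4\log^6(1/\sigma).$$

*Proof.* We use the notation of Section 4 with $\lambda=\mathbf 1$ and $w^e=1/r$. Put $y_t:=X_t-D_t\mathbf 1$ and $I:=\mathbb E[\mathbf 1^\top y_1]$. Summing (1) over the nodes gives

$$\mathbf 1^\top y_t\ge\mathbf 1^\top q_t-ND_t\ge\ell(\phi_t)\ge0 .$$

So the deterministic optimum is $\mu=p\mathbf 1$, $q=D\mathbf 1$, and any plan has excess cost at least $h_\mu I+h_\alpha S$.

**Lower bound.** Let

$$\theta:=\Big(\frac{\sigma x}{6p}\Big)^2,\qquad\delta:=\frac{rp\theta}{2d_*},\qquad f^i:=\chi_\delta\big(\delta\theta^{-1/2}(W^i_1-W^i_{1-\theta})\big).$$

The vector $f$ is centered and independent of $\mathcal F_{1-\theta}$. Since $\mathbf 1^\top y_{1-\theta}\ge0$, we have $\mathbb E|U_1-U_{1-\theta}|\le Np\theta+I$. A standard Gaussian variable lies in $(-1,1)$ with probability greater than $2/3$, and $\sigma x\sqrt\theta/3=2p\theta$. Lemma 4.1 therefore gives

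$$\mathbb E[f^\top y_1]\ge2N\delta p\theta-\delta\theta^{-1/2}S-\delta(Np\theta+I).$$

On the other hand, $y_1+\operatorname{div}\phi_1\ge0$ by (1). Using (4),

$$2\mathbb E[f^\top y_1]\le2\delta I+\mathbb E\,\ell(\phi_1)+\mathbb E[f^\top Lf]\le(1+2\delta)I+2d_*N\delta^2/r .$$

Combining the two inequalities,

$$(1+4\delta)I+2\delta\theta^{-1/2}S\ge\frac{Nrp^2\theta^2}{2d_*}.$$

The coefficients on the left are bounded, and the right side has order $N\sigma^4$.

**Upper bound.** Let $n:=\lceil\sigma^{-2}\rceil$ and $k:=1+\lceil\log_2(2n)\rceil$. Order the nodes by their first visit in a depth-first walk of a spanning tree. Cut this list into consecutive groups with sizes between $n$ and $2n$.

In each group, recursively split every interval with $l\ge2$ nodes into intervals $B'$ and $B''$ with $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$ nodes. Associate with this split the vector

$$v=\mathbf 1_{B'}-\frac{\lfloor l/2\rfloor}{\lceil l/2\rceil}\mathbf 1_{B''}.$$

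These vectors and the indicator $v_0$ of the group form an orthogonal basis. Their nonzero entries have modulus in $[1/2,1]$, so $1\le\|v\|^2$ and $|v|\le2\|v\|^2$. Each node belongs to at most $k$ supports. Each initial segment of the group is orthogonal to all but at most $k$ basis vectors.

Set

$$\varepsilon:=\min\Big(p,\frac{\bar\mu_0}{h_\mu}-p\Big),\qquad\nu:=\sigma^2(D_1+1)^2,\qquad A:=\frac{10\nu k^2}{\varepsilon},\qquad\kappa:=\frac{\varepsilon}{kA},\qquad m:=\frac An+8d_*rk^2A^2 .$$

Then $m=O(\sigma^4k^6)$. The ISO always produces $q=X$. It first takes $\alpha=\mathbf 1$, $\mu=(p+\varepsilon)\mathbf 1$, and zero flows, until $y=m\mathbf 1$. Afterwards, in each group, it puts $\xi:=y-m\mathbf 1$ and $Z^v:=v^\top\xi$, and takes

$$\alpha=0,\qquad\mu=p\mathbf 1-\kappa\sum_vZ^vv .$$

If some $|Z^v|$ reaches $A$, the group is frozen for the rest of the horizon by taking $\alpha=\mathbf 1$ and $\mu=p\mathbf 1$ there.

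Thus $|Z^v|\le A$ at all times, and $|\mu^i-p|\le\varepsilon$, so the investment is admissible. Also $|\xi^i|\le kA$, so $X^i\le D_1+1$ for small $\sigma$.

We now choose the flows. In each group the mean of $\xi$ is at least $-A/n$. After this mean is subtracted, the partial sums of $\xi$ have modulus at most $2kA$. Send the $j$-th partial sum from the $j$-th node of the group to the next one, along the depth-first walk. This leaves each node with $m$ plus the mean of its group.

The walk uses each line at most twice, so $|\phi^e|\le4kA$, which is within the limits for small $\sigma$. The losses charged to a node are at most $8d_*rk^2A^2$. By the choice of $m$, (1) holds.

It remains to bound the probability of freezing. Before freezing, $Z^v$ has drift $-\kappa\|v\|^2Z^v$, and its quadratic variation grows at rate at most $\nu\|v\|^2$. Let $F:=\kappa(Z^v)^2/(2\nu)$. By Itô's formula, the drift of $e^F$ is at most

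$$\kappa\|v\|^2e^F\big(\tfrac12-F\big)\le\tfrac12\kappa\|v\|^2\le\kappa n .$$

When $|Z^v|=A$ we have $F=5k$. Since $\kappa=O(n)$, a given group is frozen with probability at most

$$2n(1+\kappa n)e^{-5k}=O(n^{-2})=O(\sigma^4).$$

The expected stabilization cost per node is therefore $O(\sigma m+\sigma^5)$. Finally, $\mathbf 1^\top y_t\le2Nm$, so the excess investment and production costs are $O(m)$ per node. $\square$

## 6 Conclusions and future work

Under Assumption 1, the cost of intermittency can be estimated within a constant factor without solving the constrained HJB equation. A convex program gives its order, and a policy based on the Green function attains that order while meeting demand along almost every trajectory.

For homogeneous systems this makes the role of the network precise. With constant demand, a long chain has the largest order of cost among large connected networks, and no planar network of bounded degree avoids the factor $\log(1/\sigma)$. With growing demand and no backup, the exponent is the same on all large connected networks of bounded degree.

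Several questions remain open. We have not identified the constant in dimension one, nor the correct power of the logarithm in Theorem 5.2. Assumption 1 excludes congested lines, partial transitions, and deterministic plans whose flows change over time, so it does not cover the calibrated examples of [1]. Finally, the Green policy is centralized, and we do not know whether a remuneration scheme can lead independent producers to follow it.
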